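# Reconstructing phylogenies from noisy quartets in a fixed number of rounds: the exact query exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A binary phylogeny on n taxa can be reconstructed from O(n log n) quartet topologies if each query may depend on the earlier answers. If all queries are chosen in advance, Ω(n³) are needed. We study the cases in between, where the queries are submitted in a fixed number r of rounds.

**Results:** For error-free quartets, the optimal expected number of queries of a randomized r-round algorithm is Θ(n^{β_r}), where

β_1, …, β_7 = 3, 2, 21/13, 55/39, 9/7, 573/473, 3383/2895, and β_r = r/(r − 1) for all r ≥ 8.

Suppose instead that the quartets are wrong independently with a fixed probability p < 2/3, both wrong topologies being equally likely. Then an expected O(n^{β_r} log n) queries give the true phylogeny in r rounds and polynomial time, with probability at least 1 − n^{−4}. With o(n^{β_r}) queries, the worst-case success probability tends to zero. Finally, deterministic algorithms for error-free quartets need Ω(n^{1+2/r}) queries, and a non-explicit one uses O(n^{1+2/r} log³ n).

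**Conclusion:** The optimal query exponent is determined for every fixed number of rounds. From three rounds on, randomization saves a polynomial factor on error-free quartets, which it does not do for sorting.

## Background

A phylogeny on a set S of n taxa is an unrooted tree whose leaves are the taxa and whose internal nodes have degree 3. It induces one of three topologies ab|cd, ac|bd, ad|bc on each quartet {a, b, c, d}. A quartet-based method infers some of these topologies from data and assembles a tree from them. Each inference is counted as one query.

Wu, Kao, Lin and You [1] studied this task in a model where every quartet topology is wrong independently with probability p. For p = 0 they used O(n log n) queries, as did earlier work on rooted triples [2-4]. For p < 1/3 they gave voting algorithms with a guaranteed success probability. They closed by asking how the success probability behaves when fewer quartets are queried. Brown and Truszkowski [5] then reached success probability 1 − o(1) with O(n log n) queries. Emamjomeh-Zadeh and Kempe [6] obtained the same bound for triples whose errors are drawn afresh at each query.

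These algorithms insert one taxon at a time, and they wait for answers before choosing further queries. Quartet inferences are separate computations, however, and are naturally run in large batches. Two ends of the resulting trade-off are understood. One batch needs Ω(n³) queries, for triples [6] and for quartets [7]. With O(log n) batches, O(n log n) error-free triples suffice, as shown by Afshar, Goodrich, Matias and Osegueda [8]. We know of no tight bound for any fixed number of batches greater than one.

The corresponding problem for sorting is classical. Randomized sorting in r rounds takes Θ(n^{1+1/r}) comparisons, and deterministic sorting takes the same number up to logarithmic factors [9-12]. Sequential phylogeny reconstruction closely resembles sorting, so one might expect a similar answer.

In this paper we determine the exponents for phylogenies (Table 1). For r ≥ 8, a randomized algorithm needs exactly one round more than sorting does with the same order of queries. For 3 ≤ r ≤ 7 there are five exceptional exponents. A deterministic algorithm needs twice as many rounds as sorting to reach the same exponent.

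**Table 1: Optimal exponent of n in the number of queries**

| Rounds | Randomized, 0 ≤ p < 2/3 | Deterministic, p = 0 | Sorting [9-12] |
|---|---|---|---|
| 1 | 3 | 3 | 2 |
| 2 | 2 | 2 | 3/2 |
| 3 | 21/13 ≈ 1.615 | 5/3 | 4/3 |
| 4 | 55/39 ≈ 1.410 | 3/2 | 5/4 |
| 5 | 9/7 ≈ 1.286 | 7/5 | 6/5 |
| 6 | 573/473 ≈ 1.211 | 4/3 | 7/6 |
| 7 | 3383/2895 ≈ 1.169 | 9/7 | 8/7 |
| r ≥ 8 | 1 + 1/(r − 1) | 1 + 2/r | 1 + 1/r |

Several tools are borrowed. Splitting a problem by a random sample is standard in parallel sorting [11], and our moment bound is of the kind introduced by Clarkson and Shor [13]. The deterministic lower bound follows the adversary method of Valiant [14] and of Häggkvist and Hell [9]. The deterministic upper bound adapts the use of expanders in sorting [10]. The error correction combines voting, as in [1], with the substitution property of quartets [15].

## Methods

We first fix the model and define the exponents. We then give the randomized algorithm, its error-tolerant version and the matching lower bound. Deterministic algorithms come last.

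### Model of quartet errors and query rounds

Let T be the true phylogeny. As in [1], each quartet independently receives its true topology with probability 1 − p, and each other topology with probability p/2. These topologies are drawn once, so repeating a query does not help.

An *r-round algorithm* submits r lists of quartets. Each list may depend on the answers to the earlier lists. The algorithm succeeds if it outputs T. Costs and success probabilities are taken in the worst case over T. Throughout, r and p are fixed and n is sufficiently large.

For the upper bounds we choose one taxon o as an outgroup and hang T from it. A *clade* is the set of taxa below a node other than o. Querying the *triple* {a, b, c} means querying {a, b, c, o}. The correct answer is written ab|c if some clade contains a and b but not c. The correct answers to all triples determine the tree in polynomial time [16].

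For a nonempty A ⊆ S − {o}, let T|A be the phylogeny induced on A ∪ {o}. It has 2|A| − 1 edges, each corresponding to a path of T. The *cell* C(e) of such an edge e is the set of taxa that branch off the interior of this path. The cells partition the taxa outside A ∪ {o}. For A ⊆ B, we say that B is *placed on* A if we know T|A and the cell of every taxon in B − A.

### The exponents

Suppose that about N queries are available per round. We will see that after j rounds, a random set of N^x taxa can be placed on a random subset so that a typical cell holds N^{δ_j(x)} of them.

The functions δ_j on [0, 1] are defined as follows. Put δ_0(x) = x. Given δ_j, let v = v_j(x) be the solution in [0, 1] of

v + δ_j(v) + δ_j(x) = 1,  (1)

and put δ_{j+1}(x) = max{0, x − v_j(x)}. Write f_j(x) = x − δ_j(x), so that f_{j+1}(x) = min{x, v_j(x)}. Finally, put ξ_0 = 0, let ξ_{j+1} be the solution of

x + 2δ_j(x) = 1,  (2)

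and define **β_r = 1/ξ_r**. Appendix A shows that these are the numbers in Table 1.

**Lemma 1** *Equations (1) and (2) have unique solutions. Each δ_j is continuous and nondecreasing. The function f_j equals x on [0, ξ_j] and is nonincreasing on [ξ_j, 1]. Moreover, 0 ≤ f_j ≤ f_{j+1} and ξ_j ≤ ξ_{j+1}.*

PROOF. The statements about δ_0 and f_0 alone are clear. Assume those about δ_j and f_j. The function v + δ_j(v) is continuous and increases strictly from 0 to at least 1. Hence v_j is well defined, continuous and nonincreasing. Therefore x − v_j(x) increases strictly, and it vanishes exactly at the unique solution of (2). This gives the statements about δ_{j+1} and f_{j+1}.

Let u = f_j(x). Then u ≤ ξ_j, so δ_j(u) = 0 and u + δ_j(u) + δ_j(x) = x ≤ 1. Thus u ≤ v_j(x), which gives f_j(x) ≤ f_{j+1}(x). Taking x = ξ_j gives ξ_j ≤ ξ_{j+1}. □

### An r-round algorithm with O(n^{β_r}) queries when p = 0

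Put the taxa other than o in a uniformly random order. A *sample* is a nonempty initial segment of this order.

**Lemma 2** *Let A ⊆ B be samples of fixed sizes a ≤ b. For each fixed integer i ≥ 1,*

E Σ_e (1 + |B ∩ C(e)|)^i = O(a(b/a)^i),

*where e ranges over the edges of T|A.*

PROOF. Condition on B, and list its taxa from left to right in a fixed drawing of T. The uniformly random subset A leaves a + 1 gaps in this list. Each gap has length at least t with probability at most (1 − t/b)^a ≤ exp(−ta/b). Its i-th moment is therefore O((b/a)^i).

A cell is the difference of two nested clades and contains no taxon of A. So B ∩ C(e) consists of at most two intervals, each inside a gap. Different cells are disjoint. Hence Σ_e |B ∩ C(e)|^i is at most 2^{i−1} times the sum of the i-th powers of the gap lengths. □

The next lemma is the basic step. It places taxa on a tree that is still unknown when the queries are chosen.

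**Lemma 3** *Let U ⊆ W ⊆ V ⊆ X be samples of fixed sizes a ≤ b ≤ c ≤ d. Suppose that X is placed on U and V is placed on W. Then one round of error-free queries places X on V. The expected number of queries is O(c · (c/b) · (d/a)).*

PROOF. For each edge e of T|W, choose a set Z_e of at most three taxa of W such that e is also an edge of T|Z_e. At most two taxa are needed to fix the lower end of e, and at most one to fix its upper end. Put V_e = Z_e ∪ (V ∩ C(e)).

There is a unique edge e′ of T|U such that e is part of e′ or lies in a subtree attached to the interior of e′. We say that e *belongs to* e′. In this case C(e) ⊆ C(e′).

For every e, query all triples formed by two taxa of V_e and one taxon of X ∩ C(e′). These sets are all known before the round.

The answers give T|V_e for every e. Substituting the part of T|V_e along e for the edge e of T|W gives T|V. Now let y ∈ X − V lie in C(e′). For each e belonging to e′, we know T|(V_e ∪ {y}). This tree shows whether y ∈ C(e) and, if so, on which edge of T|V it attaches. Thus X is placed on V.

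To count the queries, put g(e′) = |X ∩ C(e′)|. Exactly 1 + 2|W ∩ C(e′)| edges belong to e′. By Lemma 2 and the Cauchy-Schwarz inequality,

E Σ_e g(e′)² = E Σ_{e′} (1 + 2|W ∩ C(e′)|) g(e′)² = O(b(d/a)²).

Lemma 2 also gives E Σ_e |V_e|⁴ = O(b(c/b)⁴). A second use of Cauchy-Schwarz gives

E Σ_e |V_e|² g(e′) = O(b(c/b)²(d/a)). □

Put N = n^{β_r}. For 0 ≤ x ≤ ξ_r, let S_x be the sample of size min{⌈N^x⌉, n − 1}. Then S_0 has one taxon and S_{ξ_r} = S − {o}. Algorithm Q-ROUND is given in Table 2.

**Table 2: Algorithm Q-ROUND**

```
Q-ROUND(S, r):
1. Choose an outgroup and a random order of the other taxa.
2. Run PLACE(r, ξ_r) and output the resulting tree.

PLACE(j, x):    [places S_x on S_{f_j(x)} in j rounds]
1. If j = 0, return; the tree T|S_0 has only one edge.
2. Let v = f_j(x), u = f_{j-1}(x) and w = f_{j-1}(v).
3. Run PLACE(j-1, x) and PLACE(j-1, v) side by side.
4. In round j, apply Lemma 3 to S_u, S_w, S_v and S_x.
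```

**Theorem 4** *When p = 0, Q-ROUND always outputs T. It uses r rounds, polynomial time and an expected O(n^{β_r}) queries.*

PROOF. We first check that u ≤ w ≤ v ≤ x in Step 4. The last two inequalities are immediate, and u ≤ v by Lemma 1. If v ≤ ξ_{j−1}, then w = v ≥ u. Otherwise w ≥ u because f_{j−1} is nonincreasing on [v, x]. So Lemma 3 applies, and PLACE is correct by induction.

Since v ≤ v_{j−1}(x), equation (1) gives

v + (v − w) + (x − u) = v + δ_{j−1}(v) + δ_{j−1}(x) ≤ 1.

Step 4 therefore uses O(N) queries in expectation. It is executed 2^r − 1 times. Since f_r(ξ_r) = ξ_r, the outermost call produces T. □

For example, let r = 3, so that N = n^{21/13}.

1. The first round places all taxa on a sample of size n^{4/13}. It also places a sample of size n^{9/13} on one of size n^{6/13}.
2. The second round combines these placements and places all taxa on the sample of size n^{9/13}.
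3. The third round resolves the remaining cells, which have about n^{4/13} taxa each.

### Reconstructing T with a high success probability when 0 < p < 2/3

Errors can be removed without adding rounds. Put η = 1 − 3p/2 and t = ⌈64η^{−2} ln n⌉. For a quartet q, take the first t taxa outside q in a fixed order, and call them *helpers*. For each helper z and each y ∈ q, query (q − {y}) ∪ {z}. Renaming z as y in the answer gives a vote for a topology of q. The *corrected topology* of q is the one with the most votes.

**Lemma 5** *With probability at least 1 − n^{−4}, the corrected topologies of all quartets are true.*

PROOF. Let the true topology of q be ab|cd, and suppose first that there are no errors. If z attaches to the middle edge of q, all four of its votes are for ab|cd. If z attaches to the edge leading to a, then replacing a or b gives a vote for ab|cd, replacing c gives ac|bd, and replacing d gives ad|bc. The other three edges are symmetric. So each helper gives the true topology at least one vote more than either false topology.

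The errors multiply each expected lead by η. The 4t queried quartets are distinct, so their errors are independent. By Hoeffding's inequality, a given false topology ties or beats the true one with probability at most exp(−η²t/8) ≤ n^{−8}. A union bound completes the proof. □

**Theorem 6** *For fixed p < 2/3, T can be reconstructed with probability at least 1 − n^{−4} in r rounds and polynomial time, using an expected O(n^{β_r} log n) queries.*

PROOF. Run Q-ROUND on the corrected topologies, and stop if they are found to be inconsistent. Each query is replaced by 4t queries in the same round. On the event of Lemma 5, the run is the same as an error-free run. Outside that event at most n⁴ distinct quartets are queried, which adds O(1) to the expectation. □

### The success probability with fewer queries

Equation (1) was chosen to describe Q-ROUND. We now show that it constrains every algorithm.

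**Theorem 7** *For every p, an r-round algorithm that makes at most μ queries in expectation has success probability at most*

O(μ/n^{β_r}) + exp(−Ω(n))

*on some phylogeny. In particular, any fixed positive success probability requires Ω(n^{β_r}) queries.*

PROOF. An algorithm can add errors to correct answers by itself, so we may assume p = 0. We bound the average success probability on a random phylogeny. The bound is linear in μ, so we may also fix the algorithm's random choices and let μ be its average number of queries.

*The random phylogeny.* Give each taxon an independent, uniformly random infinite binary string. Almost surely, the nonempty sets consisting of all taxa with a given prefix are the clades of a rooted binary tree. Let T be this tree with its root suppressed.

For three taxa τ, let lcp(τ) be the length of the longest common prefix of their strings. The first lcp(τ) + 1 bits of these strings determine the rooted topology of τ. The rooted topologies of the four triples in a quartet determine the topology of the quartet.

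Let ℓ_j(y) be the maximum of lcp(τ) + 1 over all triples τ that contain y and lie in a quartet queried in rounds 1, …, j. Put ℓ_j(y) = 0 if there is no such triple. Call the first ℓ_j(y) bits of y *exposed* after round j.

By induction on the rounds, changing unexposed bits changes none of the queries, answers or values lcp(τ) so far. Hence, given the exposed bits, the other bits are independent and uniform, and the queries of the next round are fixed.

*An invariant.* Put N = n^{β_r} and [x] = ⌈x log₂ N⌉. Let ω be a further random string, independent of everything else. For ξ_j ≤ x ≤ 1, define the event

B_j(x): some taxon y agrees with ω in the first [x] bits and has ℓ_j(y) > [f_j(x)].

We claim that

Pr B_j(x) ≤ 96(2^j − 1)μ/N.  (3)

The event B_0(x) never occurs. For the inductive step, let x ≥ ξ_{j+1} and v = f_{j+1}(x). Then v = v_j(x) ≤ x. If v < ξ_j, take B_j(v) to be the empty event.

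Suppose that a taxon y witnesses B_{j+1}(x), and that neither B_j(x) nor B_j(v) occurs. Then ℓ_j(y) ≤ [f_j(x)] ≤ [v] < ℓ_{j+1}(y). So some quartet of round j + 1 contains y and two taxa z, z′ that agree with y in the first [v] bits. In particular, z agrees with ω in these bits. The ordered triple (y, z, z′) therefore has the following properties:

(a) ℓ_j(y) ≤ [f_j(x)], and if v ≥ ξ_j, then ℓ_j(z) ≤ [f_j(v)].

(b) Both y and z agree with z′ in the first [v] bits, and ω agrees with y in the first [x] bits.

Condition on the bits exposed after round j, and fix an ordered triple satisfying (a). Condition also on the whole string of z′. Among the first [v] bits, y has at least [v] − [f_j(x)] unexposed ones and z has at least [v] − [f_j(v)]. The latter also holds when v < ξ_j, because then f_j(v) = v. So (b) has probability at most

4N^{−(v − f_j(x)) − (v − f_j(v)) − x} = 4N^{−v − δ_j(v) − δ_j(x)} = 4/N,

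by (1). A quartet contains 24 ordered triples. Hence

Pr B_{j+1}(x) ≤ Pr B_j(x) + Pr B_j(v) + 96μ/N,

which proves (3).

*Unresolved clades.* Apply (3) with j = r and x = ξ_r. Here [x] = [f_r(x)] = h, where h = ⌈log₂ n⌉. Put the taxa into 2^h bins according to their first h bits. Call a bin *opened* if it contains a taxon y with ℓ_r(y) > h. The string ω selects a uniformly random bin, so (3) says that the expected fraction of opened bins is O(μ/N). By Markov's inequality, this fraction exceeds 1/200 with probability O(μ/N).

The mean load λ = n/2^h lies in (1/2, 1]. The expected fraction of bins with exactly three taxa is exp(−λ)λ³/6 + o(1), which exceeds 0.012. By the bounded differences inequality, this fraction is at least 1/100 with probability 1 − exp(−Ω(n)).

Outside these two exceptional events, at least n/200 unopened bins contain exactly three taxa. Condition on the first max{h, ℓ_r(y)} bits of every taxon y. This fixes the output. Each of these bins is a clade, and their rooted topologies remain independent and uniform. The output is therefore correct with probability at most 3^{−n/200}. □

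### Deterministic algorithms when p = 0

Q-ROUND spends many queries on small samples and relies on their being spread through T. Against a deterministic algorithm, an adversary can make such samples useless.

**Theorem 8** *A deterministic r-round algorithm that reconstructs every phylogeny from error-free quartets makes at least (n/8)((n/4)^{1/r} − 1)² queries in the worst case.*

PROOF. Let μ be the worst-case number of queries, and put t = ⌈√(8μ/n)⌉. The adversary builds a rooted tree from the top. It keeps disjoint *groups* of taxa, each of which will be a clade. Only the trees inside the groups are undecided, and no queried quartet has three taxa in one group. Such a quartet has the same topology in every completion. Initially all taxa form one group.

Suppose that a round has μ′ queries. They contain at most 4μ′ triples. A random coloring of the taxa with t colors makes each triple monochromatic with probability t^{−2}. The adversary chooses a coloring with at most 4μ′/t² monochromatic triples. From each such triple lying inside a group, it removes one taxon from the group.

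It then splits every group into its color classes, which become the new groups. Inside each old group, it fixes any binary tree on the new groups and the removed taxa. This restores the invariant and determines all answers of the round.

In total, at most 4μ/t² ≤ n/2 taxa are removed. After r rounds, at least n/2 taxa lie in at most t^r groups. A group with three or more taxa would leave the phylogeny undetermined. Hence 2t^r ≥ n/2, which gives the bound. □

For the upper bound we work with a rooted tree T on m taxa. Let 1 ≤ k ≤ m/3, L = ⌈log₂ m⌉ and K = 33kL. Fix a family H of triples with the following property:

(H) For any three disjoint sets of k taxa, some triple of H meets all three.

Such a family exists with |H| = O(m³k^{−2} log m). Indeed, s independent random ordered triples all miss a given product of three k-sets with probability at most exp(−s(k/m)³), and there are at most m^{3k} products.

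We will show that the answers on H locate every large clade up to a known set of O(K) taxa. The next lemma shows that, apart from a few known exceptions, one misplaced taxon forces many others to be misplaced.

**Lemma 9** *Let X_0 be a set of taxa. For 1 ≤ j ≤ L, let Y_j and W_j be two disjoint sets of at least 8k taxa each, and put X_j = Y_j ∪ W_j. Sets with different indices may overlap. There is a set E ⊆ X_0 with |E| < k, depending only on these sets and H, with the following property.*

*Let M_j ⊆ X_j for 0 ≤ j ≤ L. Suppose that whenever {x, y, w} ∈ H with x ∈ M_{j−1}, y ∈ Y_j and w ∈ W_j, at least one of y and w lies in M_j. If |M_L| < 2k, then M_0 ⊆ E.*

PROOF. Starting from E_L = ∅, we define sets E_j ⊆ X_j of size less than k. Given E_j, call D ⊆ X_{j−1} *blocked* if there is a set F with |F| ≤ 2|D| such that H has no triple {x, y, w} with x ∈ D, y ∈ Y_j − (E_j ∪ F) and w ∈ W_j − (E_j ∪ F).

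A union of two disjoint blocked sets is blocked. No blocked set D has k ≤ |D| ≤ 2k. Otherwise, deleting E_j, F and D from Y_j and W_j would leave at least k taxa in each, contradicting (H).

Let E_{j−1} be a maximal blocked set of size less than k. By the two preceding facts, no nonempty subset of X_{j−1} − E_{j−1} of size at most k is blocked. Apply this to subsets of M_{j−1} − E_{j−1}, with F = M_j − E_j. It gives

|M_j − E_j| ≥ 2 min{k, |M_{j−1} − E_{j−1}|}.

If M_0 − E_0 were nonempty, we would obtain |M_L| ≥ min{2k, 2^L} = 2k. So E = E_0 has the required property. □

**Lemma 10** *Let T′ be any rooted binary tree that agrees with T on H, and let A be a clade of T′ with |A| ≥ 3K. From T′ and H alone one can find sets A⁻ ⊆ A ⊆ A⁺, each differing from A in at most K taxa, such that T has a clade Z_A with A⁻ ⊆ Z_A ⊆ A⁺.*

PROOF. For any clade Z of T, one of A ∩ Z, A − Z and Z − A has fewer than k taxa. Otherwise (H) gives a triple on which T and T′ disagree.

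Take a minimal clade Z_0 of T with |A − Z_0| < k. Let its children be Z_1 and Z_2, where |A ∩ Z_1| ≥ |A ∩ Z_2|. Both satisfy |A − Z_i| ≥ k. Since |A ∩ Z_1| ≥ k, we have |Z_1 − A| < k. If |A ∩ Z_2| ≥ k, then also |Z_2 − A| < k, and we put Z = Z_0. Otherwise we put Z = Z_1. In both cases

|A − Z| < 2k and |Z − A| < 2k.  (4)

We take Z_A = Z. Since T and T′ agree on H, the following rule holds:

(∗) If {a, b, c} ∈ H, both a and b lie in Z, and c lies in the smallest clade of T′ containing a and b, then c ∈ Z.

*The set A⁻.* Descend from A in T′, always moving to the larger child. Collect the smaller children into consecutive layers, closing a layer when it reaches 8k taxa. Stop when 2L layers are closed, or when both children of the current clade have at least 8k taxa. Let X_0 be the current clade. Each layer has fewer than 16k taxa, so |A − X_0| ≤ 32kL.

In the first case, name the layers Y_1, W_1, …, Y_L, W_L from the bottom up. In the second case, let Y_j and W_j be the two children of X_0 for every j. In both cases, a clade of T′ that meets Y_j and W_j contains X_{j−1}. By (∗) and (4), the sets M_j = X_j − Z satisfy the conditions of Lemma 9. Hence A⁻ = X_0 − E is contained in Z.

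*The set A⁺.* Climb from A in T′, collecting the sibling clades into layers in the same way. Stop when L layers are closed, when the next sibling B has at least 8k taxa, or at the root. Let A′ be the current clade, so that |A′ − A| ≤ 16kL. At the root, take A⁺ = A′.

Otherwise let X_0 be the complement of A′. Let Y_1, …, Y_L be the layers from the top down if L layers were closed, and let every Y_j be B if not. Put W_j = A⁻, M_0 = X_0 ∩ Z and M_j = Y_j ∩ Z. A clade of T′ that meets M_{j−1} and A⁻ contains Y_j. Since A⁻ ⊆ Z, (∗) and (4) again give the conditions of Lemma 9. With the new exceptional set E, the set A⁺ = A′ ∪ E contains Z. □

**Theorem 11** *There is a deterministic r-round algorithm that reconstructs every phylogeny from O(n^{1+2/r} log³ n) error-free quartets. It uses the non-explicit families H, and no bound on its running time is claimed.*

PROOF. We use induction on r for rooted trees on m taxa. If r = 1 or m is bounded, query all triples. Otherwise put k = ⌈m^{1−1/r}/L⌉, so that K = Θ(m^{1−1/r}). Query H in the first round, at cost O(m^{1+2/r} log³ m). Choose a binary tree T′ that agrees with the answers.

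*Marking clades.* Mark the clade A of all taxa, and set A⁻ = A⁺ = Z_A = A for it. Whenever a marked clade A of T′ has at least 9K taxa, descend through larger children to the first clade with at most |A| − 3K taxa. Mark that clade, and mark its sibling too if the sibling has at least 3K taxa. Call these one or two clades the *successors* A_i of A.

Every marked clade has at least 3K taxa, and fewer than 9K of them lie outside its successors. A marked clade with fewer than two successors has at least 3K taxa outside them. Hence there are O(m/K) marked clades.

Apply Lemma 10 to the marked clades other than the first. For a successor A_i of A, the sets A_i⁻ and A⁻ intersect, and

|Z_{A_i}| ≤ |A_i| + K < |A| − K ≤ |Z_A|.

So Z_{A_i} is a proper subclade of Z_A in T.

*The subproblems.* Let P_A consist of A⁺ − ⋃_i A_i⁻ together with one taxon from each A_i⁻. The *bag* of A is the union of P_A and the sets P_{A_i}. It has O(K) taxa. Reconstruct T on all bags in parallel in the remaining r − 1 rounds. By induction this costs

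O((m/K) · K^{1+2/(r−1)} log³ m) = O(m^{1+2/r} log³ m).

*The bags determine T.* The set P_A meets every clade of T that lies in Z_A and is not a proper subclade of any Z_{A_i}. Indeed, such a clade either contains some Z_{A_i} or is disjoint from all of them.

Let C be a clade of T with children C_1, C_2 and sibling C′. Take a lowest marked A with C ∪ C′ ⊆ Z_A. Then P_A meets C′. If C = Z_{A_i} for some i, then P_{A_i} meets C_1 and C_2. Otherwise P_A meets them. In either case we have learned a triple c_1c_2|c′ with c_1 ∈ C_1, c_2 ∈ C_2 and c′ ∈ C′.

Such triples determine T [17]. To see this, let D be a clade of T with two children. The pairs c_1c_2 obtained from the clades strictly below D form a connected graph on each child of D. In any tree that agrees with the learned triples, each of these pairs lies on one side of the top split of the restriction to D. That split is therefore the same as in T. Applying this from the root down identifies T. □

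## Discussion and Conclusions

We have determined how many quartet queries are needed to reconstruct a binary phylogeny in any fixed number of rounds. For randomized algorithms and error-free quartets, the bounds match up to a constant depending on r. Under the error model of [1], they match up to a factor O(log n) for every p < 2/3. This is the full range below the point p = 2/3, at which the answers are independent of the tree. For deterministic algorithms and error-free quartets, they match up to a factor O(log³ n).

The error-free results also hold for rooted triples, and hence for hierarchical clustering from ordinal queries [6]. Both algorithms ask only triples, and both lower bound proofs fix the rooted topology of every triple in a query.

Equation (1) explains the exponents. With d queries per taxon, one round shrinks the cells by a factor of about d if the tree on a finer sample is already known. Without such a sample the factor is about √d. No finer sample is known in the first round, and none exists in the last, so these two rounds count as half a round each. For r ≥ 8 the samples needed in all other rounds can be finished in time, which gives the exponent 1 + 1/(r − 1). For 3 ≤ r ≤ 7 they cannot. A deterministic algorithm gains only about √d in every round.

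Several questions remain. First, our bounds leave open the exact power of log n when p > 0. Secondly, it would be useful to attain the exponent of Theorem 11 with explicit query sets and polynomial running time. Thirdly, the lower bounds concern the worst tree shapes, and restricted families of shapes may have smaller exponents. Finally, Lemma 5 needs independent errors, whereas quartets inferred from one sequence alignment have dependent errors. Our results do not cover that setting.
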